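# Lower bounds and sharp rates for a projective splitting method with stored separators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strongly convergent splitting method of Wega and Zegeye stores every separating half-space and averages the projections onto them with weights $\beta_{i-1}-\beta_i$. We show that its speed is limited by a number $K(N)$ of epochs, computed from the weights alone. Always $K(N)=o(\sqrt N)$, and $K(N)$ has order $\log N$ for $\beta_n=1/(n+1)$ and $\log^*N$ for $\beta_n=2^{-n}$. Without the viscosity term, the relative error at step $N$ is $\exp(-\Theta(K(N)))$ for every pair of strongly monotone Lipschitz mappings. With viscosity coefficients $\alpha_n$, we assume that the method starts at $0$, the contraction is $\delta I$, and the step parameters have a constant nonnegative ratio $(1-\theta_n)\lambda_n/\mu_n$. Then no choice of $\{\alpha_n\}$ and $\{\beta_n\}$ guarantees linear convergence on scalar affine problems, or the residual rate $O(N^{-1/2})$ of ordinary projective splitting on scalar convex problems. For $\alpha_n=(n+1)^{-r}$ and $\beta_n=(n+1)^{-s}$ with $0<s<r\le(1+s)/2$, the worst-case best residual has exact order $N^{-(r-s)/2}$. With the parameters of the original numerical example, a scalar affine problem has error $\exp(-(1+o(1))\sqrt{2\ln2\,\ln N})$.

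**Keywords** Hilbert spaces, Lower bounds, Maximally monotone mapping, Projective splitting, Rate of convergence

## 1. Introduction

Let $H$ be a real Hilbert space and let $A,B:H\to2^H$ be maximally monotone. We deal with the inclusion
$$0\in Az+Bz,\tag{1.1}$$
which is assumed to have a solution.

In 1979, Lions and Mercier [7] studied methods for (1.1) that use the resolvents of $A$ and $B$ separately. In 2008, Eckstein and Svaiter [3] recast (1.1) as the search for a point of the closed convex set
$$S=\{(z,w)\in H\times H: w\in Bz,\ -w\in Az\}.$$
Given $p_n=(z_n,w_n)$, they compute $b_n\in Bx_n$ and $a_n\in Ay_n$ from
$$x_n+\lambda_nb_n=z_n+\lambda_nw_n,\qquad y_n+\mu_na_n=(1-\theta_n)z_n+\theta_nx_n-\mu_nw_n.\tag{1.2}$$
These points define the *separator*
$$\varphi_n(z,w)=\langle z-x_n,b_n-w\rangle+\langle z-y_n,a_n+w\rangle$$
and the set $H_n=\{\varphi_n\le0\}\supseteq S$. With $T_n$ the metric projection onto $H_n$, the unrelaxed method is $p_{n+1}=T_np_n$. Its accuracy is measured by the *residual*
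$$\rho_n=\|\nabla\varphi_n\|=\|(a_n+b_n,\,x_n-y_n)\|.$$

In 2018, Machado [8] proved that this method satisfies $\min_{n\le N}\rho_n=O(N^{-1/2})$. Johnstone and Eckstein [5] obtained linear convergence under strong monotonicity and cocoercivity. Alves, Navarro Caballero and Marcavillaca [1] established complexity bounds for a strongly convergent variant that projects onto two half-spaces. For a special choice of parameters, Lieder's estimate for the Halpern iteration [6] gives the rate $O(1/N)$ (see Remark 3.8).

In 2019, Wega and Zegeye [12] obtained strong convergence by keeping all the separators:
$$p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)\Big(\beta_np_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ip_n\Big).\tag{1.3}$$
Here $f$ is a contraction and $\{\beta_n\}\subset(0,1]$ decreases from $\beta_0=1$. The sequence $\{\alpha_n\}\subset(0,1)$ is *admissible*: it tends to zero, has bounded variation and has infinite sum. To our knowledge, no rate and no lower bound is known for (1.3). The closest work we know is that of Sulaver [11], who obtains weight-dependent rates for a viscosity method applied to a *given* countable family of mappings. In (1.3) the family is produced by the iterates themselves.

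**Question 1.** How fast can (1.3) converge when its parameters are chosen as well as possible?

A separator cannot move the iterate past its own boundary, so continued progress needs new separators. If each new one has weight about $\omega$, then $L$ iterations give them a total weight of about $L^2\omega/2$. One effective step therefore costs about $\omega^{-1/2}$ iterations. We call such a stretch an *epoch*, and write $K(N)$ for the number completed by step $N$. Epochs are a familiar device for asynchronous iterations [2,4,9]. Ours are defined by accumulated weight, and they give lower as well as upper bounds.

We compute $K(N)$ in Lemma 3.3. For strongly monotone Lipschitz mappings and $\alpha_n\equiv0$, Theorem 3.5 shows that $K(N)$ determines the logarithm of the error up to constants. This holds for every convex averaging rule.

The other results assume $p_1=0$ and $f=\delta I$. Their lower bounds also assume that $(1-\theta_n)\lambda_n/\mu_n$ is a nonnegative constant.

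- For every $\{\alpha_n\}$, the worst-case residual is at least of order $1/K(N)$ (Theorem 3.7). For (1.3), the rate $O(N^{-1/2})$ fails on a single smooth convex problem (Theorem 4.1).
- If $\beta_{i-1}-\beta_i$ is positive and nonincreasing, some admissible $\{\alpha_n\}$ attains $O(K(N)^{-1/2})$ (Corollary 3.10).
- For the power laws in the abstract we find the exact worst-case order of the residual (Theorem 3.12).

For general parameters, the gap between $1/K(N)$ and $K(N)^{-1/2}$ is left open.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $d(p,Q)$ for the distance from $p$ to a set $Q$. The symbol $\asymp$ means equality up to positive constant factors. The iterated logarithm $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$. As in [3,12], we assume throughout that
$$\lambda_n,\mu_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty),\qquad\inf_n\Big\{\frac{\mu_n}{\lambda_n}-\frac{\theta_n^2}{4}\Big\}>0.\tag{2.1}$$
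Constants may depend on $\underline\lambda$, $\bar\lambda$ and this infimum without further mention.

**Lemma 2.1** (cf. [3]). *There is $\eta>0$ such that, for all $n$,*
$$\varphi_n(p_n)\ge\eta\rho_n^2,\qquad d(p_n,H_n)\ge\eta\rho_n,\qquad\eta\|p_n-(x_n,b_n)\|\le\rho_n.$$

**Proof.** Drop the index and put $\sigma=z-x$ and $\sigma'=z-y$. By (1.2), $b-w=\sigma/\lambda$ and $a+w=(\sigma'-\theta\sigma)/\mu$. Hence $\rho\le C(\|\sigma\|+\|\sigma'\|)$ and
$$\mu\varphi(p)=(\mu/\lambda-\theta^2/4)\|\sigma\|^2+\|\sigma'-\theta\sigma/2\|^2.$$
Since $\{\theta_n\}$ is bounded, the first two inequalities follow. The third follows from $\mu(a+b)-(x-y)=(\mu/\lambda+1-\theta)\sigma$ and $1-\theta\ge-\theta^2/4$. $\square$

**Definition 2.2.** A *weight array* is a family $\omega_{n,i}\ge0$, $1\le i\le n$, with $\sum_i\omega_{n,i}\le1$ for each $n$. Put
$$W(t,m)=\sum_{n=t}^{m-1}\sum_{i=t}^n\omega_{n,i},\qquad t_0=1,\qquad t_{k+1}=\min\{m>t_k:W(t_k,m)\ge1\},$$
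with $\min\emptyset=\infty$. The intervals $[t_k,t_{k+1})$ are the *epochs*, and $K(N)=\max\{k:t_k\le N\}$.

**Lemma 2.3.** *Let $0<\gamma<1$ and let $e_n\ge0$ satisfy*
$$e_{n+1}\ge\Big(1-\sum_{i=1}^n\omega_{n,i}\Big)e_n+\sum_{i=1}^n\omega_{n,i}\min\{e_n,\gamma e_i\},\qquad n\ge1.\tag{2.2}$$
*Then $e_n\ge\gamma^{3K(n)+2}e_1$ for all $n$.*

**Proof.** Fix $t$. Put $c=\min_{i\le t}e_i$ and $c_n=c\gamma^{1+W(t,n)}$. We claim that $\min_{i\le n}e_i\ge c_n$ for all $n\ge t$. This is clear for $n=t$.

Assume it for some $n\ge t$. Then $\min\{e_n,\gamma e_i\}$ is at least $c_n$ for $i<t$, and at least $\gamma c_n$ for $t\le i\le n$. With $v=\sum_{i=t}^n\omega_{n,i}\in[0,1]$, we get
$$e_{n+1}\ge(1-v+v\gamma)c_n\ge\gamma^vc_n=c_{n+1},$$
which proves the claim.

Now $W(t_k,n)<1$ for $n<t_{k+1}$, and hence $W(t_k,t_{k+1})<2$. So the running minimum loses at most a factor $\gamma^3$ in each completed epoch, and at most $\gamma^2$ in the unfinished one. $\square$

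We also need the standard estimate for a gradient step.

**Lemma 2.4.** *Let $\phi$ be $h$-strongly convex with $1$-Lipschitz gradient, and let $p^+=p-\nabla\phi(p)$. Then, for all $v$,*
$$\|p^+-v\|^2\le(1-h)\|p-v\|^2+2(\phi(v)-\phi(p^+)).$$

**Proof.** Subtract $\phi(p^+)\le\phi(p)+\langle p-p^+,p^+-p\rangle+\frac12\|p^+-p\|^2$ from $\phi(v)\ge\phi(p)+\langle p-p^+,v-p\rangle+\frac h2\|v-p\|^2$. $\square$

## 3. Main results

Fix a weight array, numbers $\alpha_n\in[0,1)$ and a contraction $f$ of $H\times H$ with constant $\delta\in[0,1)$.

**Algorithm 3.1.**

**Step 0:** Choose $p_1\in H\times H$ and set $n=1$.

**Step 1:** Solve (1.2) and form $H_n$.

**Step 2:** Put
$$q_n=p_n+\sum_{i=1}^n\omega_{n,i}(T_ip_n-p_n),\qquad p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)q_n.$$
Increase $n$ by one and return to Step 1.

**Remark 3.2.** Scheme (1.3) is the case
$$\omega_{n,i}=\omega_i:=\beta_{i-1}-\beta_i,\qquad1=\beta_0\ge\beta_1\ge\dots>0.\tag{3.1}$$
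The Eckstein–Svaiter method is the case $\omega_{n,n}=1$, $\alpha_n=0$, for which $K(N)=N-1$. Averaging the last $m$ separators with weights $1/m$ gives epochs of length $\min\{L:L(L+1)\ge2m\}\asymp\sqrt m$.

**Lemma 3.3.** *All weights of the form (3.1) satisfy $K(N)=o(\sqrt N)$. Moreover, as $N\to\infty$,*

| $\beta_n$ | $(n+1)^{-s}$, $0<s<1$ | $(n+1)^{-1}$ | $(n+1)^{-s}$, $s>1$ | $2^{-n}$ |
|---|---|---|---|---|
| order of $K(N)$ | $N^{(1-s)/2}$ | $\log N$ | $\log\log N$ | $\log^*N$ |

**Proof.** For a completed epoch let $L_k=t_k-t_{k-1}$ and $\pi_k=\sum_{t_{k-1}\le i<t_k}\omega_i$. Then $1\le W(t_{k-1},t_k)\le L_k\pi_k$ and $\sum_k\pi_k\le1$. By the Cauchy–Schwarz inequality, for every $j$,
$$K(N)-j\le\sum_{j<k\le K(N)}\sqrt{L_k\pi_k}\le\Big(N\sum_{k>j}\pi_k\Big)^{1/2}.$$
Divide by $\sqrt N$, and let first $N$ and then $j$ tend to infinity. This proves the first claim.

For $\beta_n=(n+1)^{-s}$ we have
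$$W(t,t+L)=\sum_{j=1}^L\big(t^{-s}-(t+j)^{-s}\big)\asymp t^{-s}L\min\{1,L/t\}.$$
Thus $t_{k+1}-t_k\asymp t_k^{(1+s)/2}$ if $s\le1$, and $t_{k+1}-t_k\asymp t_k^s$ if $s>1$. For $\beta_n=2^{-n}$ we have $2^{-t}L\le W(t,t+L)\le2^{1-t}L$, so $2^{t_k-1}\le t_{k+1}-t_k\le2^{t_k}$. Iterating these relations gives the table. $\square$

**Lemma 3.4.** *Let $A,B:H\to H$ be $\ell$-strongly monotone and $L$-Lipschitz. Write $S=\{p^*\}$ and $e_n=\|p_n-p^*\|$. There is $\gamma\in(0,1)$, depending on $\ell$ and $L$, such that for all $n$ the set $H_n$ contains the closed ball of radius $\gamma e_n$ about $p^*$, and $\rho_n\ge\gamma e_n$.*

**Proof.** Let $p^*=(z^*,w^*)$ and $\Gamma^2=\|x_n-z^*\|^2+\|y_n-z^*\|^2$. Strong monotonicity gives $-\varphi_n(p^*)\ge\ell\,\Gamma^2$. The Lipschitz condition gives $\rho_n\le C\Gamma$ and $\|(x_n,b_n)-p^*\|\le C\Gamma$. By Lemma 2.1 we also have $e_n\le C\Gamma$, after enlarging $C$. Hence, for a suitable $\gamma$,
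$$-\varphi_n(p^*)\ge\gamma\rho_ne_n\quad\text{and}\quad-\varphi_n(p^*)\ge\gamma e_n^2.$$
The first inequality gives the inclusion of the ball. The second gives $\rho_ne_n\ge\varphi_n(p_n)-\varphi_n(p^*)\ge\gamma e_n^2$. $\square$

**Theorem 3.5.** *In the setting of Lemma 3.4, put $c=\eta\gamma^2/8$ and $R=\max\{e_1,\|f(p^*)-p^*\|/(1-\delta)\}$. For every weight array and every $N$,*
$$e_N\le(1+c)^{-K(N)}e_1+4R\sum_{n<N}\alpha_n.\tag{3.2}$$
*If $\alpha_n\equiv0$, then also $e_N\ge\gamma^{3K(N)+2}e_1$.*

**Proof.** Write $d_{n,i}=d(p_n,H_i)$ and $\sigma_n=\sum_i\omega_{n,i}d_{n,i}$, so that $\|q_n-p_n\|\le\sigma_n$. By Lemma 3.4, $d_{n,i}\le(e_n-\gamma e_i)_+$. If $\alpha_n\equiv0$, then $e_{n+1}\ge e_n-\sigma_n$, which yields (2.2). Lemma 2.3 gives the lower bound. We prove (3.2) in two steps.

*Step 1: one iteration.* The ball of radius $R$ about $p^*$ is invariant under $f$ and every $T_i$. Hence $\|p_{n+1}-q_n\|\le\varepsilon_n:=2R\alpha_n$ and $e_{n+1}\le e_n+\varepsilon_n$. Put $E=\sum_{n<N}\varepsilon_n$. If $e_N\le2E$, then (3.2) holds. Otherwise $e_i>E$ for all $i\le N$, and therefore
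$$e_n\le e_i+E\le2e_i\qquad(i\le n\le N).$$
Since $H_i$ contains the ball of radius $\gamma e_i$ about $p^*$,
$$\|T_ip_n-p^*\|^2\le e_n^2-2\gamma e_id_{n,i}\le e_n^2-\gamma e_nd_{n,i}.$$
So $\|T_ip_n-p^*\|\le e_n-\frac\gamma2d_{n,i}$. Averaging gives, for $n<N$,
$$e_{n+1}\le e_n-\tfrac\gamma2\sigma_n+\varepsilon_n.\tag{3.3}$$

*Step 2: one epoch.* Let $[t,m)$ be an epoch with $m\le N$. Let $P$ and $E'$ be the sums of $\sigma_n$ and $\varepsilon_n$ over it. For $t\le i\le n<m$ we have $\|p_n-p_i\|\le P+E'$. By Lemmas 2.1 and 3.4,
$$d_{n,i}\ge d_{i,i}-P-E'\ge\tfrac12\eta\gamma e_m-P-E'.$$
Since $W(t,m)\ge1$, it follows that $P\ge\frac12\eta\gamma e_m-P-E'$. Summing (3.3) now gives $(1+c)e_m\le e_t+2E'$. Iterate over the completed epochs, and use $e_{n+1}\le e_n+\varepsilon_n$ in the unfinished one. $\square$

We now show that viscosity cannot remove this obstruction. We use two conditions.

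**(C1)** $p_1=0$ and $f=\delta I$.

**(C2)** $(1-\theta_n)\lambda_n/\mu_n=\nu$ for all $n$, where $\nu\ge0$.

Condition (C2) covers all constant parameters with $\theta\le1$. It also covers arbitrary $\lambda_n=\mu_n$ with $\theta_n=0$. Under (C1), let $\mathcal R_N$ be the supremum of $\min_{n\le N}\rho_n$ over all $H,A,B$ with $d(0,S)\le1$.

**Lemma 3.6.** *Assume (C1) and (C2). Let $H=\mathbb R$, $B=G$ and $A=\nu G$, where $G:\mathbb R\to\mathbb R$ is continuous and strictly increasing with $G(1)=0$. Then $S=\{(1,0)\}$ and, for all $n$,*
$$w_n=0,\qquad0\le z_n<x_n=y_n<1,\qquad\rho_n=(1+\nu)|G(x_n)|.$$
*The error $e_n=1-z_n$ satisfies*
$$e_{n+1}=\alpha_n(1-\delta+\delta e_n)+(1-\alpha_n)\Big(e_n-\sum_{i=1}^n\omega_{n,i}\big(e_n-(1-x_i)\big)_+\Big).\tag{3.4}$$
*In particular, $e_{n+1}$ is at least the expression in large parentheses.*

**Proof.** Suppose that $w_n=0$ and $0\le z_n<1$. From $x_n+\lambda_nG(x_n)=z_n$ we get $z_n<x_n<1$ and $b_n<0$. By (C2),
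$$x_n+\mu_n\nu b_n=(1-\theta_n)z_n+\theta_nx_n.$$
So $y_n=x_n$ and $a_n=\nu b_n$. Therefore $\varphi_n(z,w)=(1+\nu)b_n(z-x_n)$ and $H_n=\{z\ge x_n\}$. Induction gives the stated relations and (3.4). The last assertion holds because $1-\delta+\delta e_n\ge e_n$. $\square$

The *affine problem with slope $\kappa>0$* is the case $G(z)=\kappa(z-1)$. For it,
$$1-x_i=\frac{e_i}{1+\lambda_i\kappa}\ge\gamma e_i,\qquad\text{where now }\gamma=\frac1{1+\bar\lambda\kappa}.\tag{3.5}$$

**Theorem 3.7.** *Assume (C1) and (C2). For every weight array and every $\{\alpha_n\}\subset[0,1)$, the following hold.*

*(i) On the affine problem with slope $\kappa$, we have $e_N\ge(1+\bar\lambda\kappa)^{-3K(N)-2}$ for all $N$. For weights (3.1), this gives $e_N\ge\exp(-o(\sqrt N))$.*

*(ii) For all $N$,*
$$\mathcal R_N\ge\frac1{9\bar\lambda(K(N)+1)}.$$

**Proof.** Relations (3.4) and (3.5) imply (2.2). So (i) follows from Lemmas 2.3 and 3.3.

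For (ii), let $m=3K(N)+3$ and $\kappa=1/(\bar\lambda m)$. For $n\le N$ we have $1-x_n\ge\gamma^m=(1+1/m)^{-m}>1/3$. Hence $\rho_n\ge\kappa/3$. $\square$

**Remark 3.8.** Admissibility allows any finite number of the $\alpha_n$ to be arbitrarily small. So if $\nu>0$, then (3.2) and Theorem 3.7(i) show that the infimum of $e_N$ over admissible sequences is $\exp(-\Theta(K(N)))$ on each affine problem.

Theorem 3.7(ii) is also sharp over the class of all weight arrays. Take $\lambda_n=\mu_n=1$ and $\theta_n=0$. Then $T_np_n=p_n-\frac12\nabla\varphi_n=Tp_n$ for a fixed mapping $T$. In the coordinates $(u,v)=(z+w,z-w)$, the mapping $2T-I$ is $(u,v)\mapsto(R_Av,R_Bu)$, where $R_A$ and $R_B$ are the reflected resolvents. Thus $T$ is nonexpansive. For $\omega_{n,n}=1$, $f=0$ and $\alpha_n=1/(n+1)$, Lieder's bound [6] reads $\|p_N-Tp_N\|\le2d(0,S)/N$. Hence $\mathcal R_N\le4/N$, while $K(N)=N-1$.

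Next we prove an upper bound for general $A$ and $B$. The proof uses a penalized version of the increasing distance to the anchor, an idea familiar from [10].

**Theorem 3.9.** *Assume (C1) and (3.1), and let $\{\alpha_n\}\subset(0,1)$ be nonincreasing. Let $M\ge1$, $0=n_0<n_1<\dots<n_M\le N$ and $I_k=\{n_{k-1}+1,\dots,n_k\}$. Suppose that for some $\sigma>0$,*
$$\sum_{n\in I_k}\alpha_n\ge\sigma,\qquad\sum_{i\in I_k}\omega_i\ge\sigma\alpha_{n_k}\qquad(1\le k\le M).\tag{3.6}$$
*Put $D=d(0,S)$.*

*(i) We have $\min_{n\le N}\rho_n\le CD/\sqrt M$, where $C$ depends on $\sigma$, $\delta$ and $\alpha_1$.*

*(ii) If $d(p_n,S)\le C_0\rho_n$ for all $n$, then $\min_{n\le N}d(p_n,S)\le C'D/M$, where $C'$ depends also on $C_0$.*

**Proof.** We may assume that $D>0$. Put $h_n=(1-\delta)\alpha_n$ and $c_n=(1-\alpha_n)/h_n$. Define
$$\Psi_0(p)=\|p\|^2,\qquad\Psi_n(p)=\|p\|^2+c_n\sum_{i=1}^n\omega_i\,d(p,H_i)^2.$$
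Then $\Psi_n\le\Psi_{n+1}$ and $p_{n+1}=p_n-\frac{h_n}2\nabla\Psi_n(p_n)$. The function $\frac{h_n}2\Psi_n$ is $h_n$-strongly convex. Its gradient has Lipschitz constant at most $h_n+1-\alpha_n\le1$.

*Step 1: the minimizers.* Let $v_k$ minimize $\Psi_{n_k}$, let $V_k$ be the minimum value, and put $\Delta_k=V_k-V_{k-1}$. Then $V_0=0$. Also $V_k\le D^2$, because $S\subseteq H_i$ for all $i$. Strong convexity of $\Psi_{n_{k-1}}$ gives
$$\Delta_k\ge\|v_k-v_{k-1}\|^2+c_{n_k}\sum_{i\in I_k}\omega_i\,d(v_k,H_i)^2.$$
By (3.6), some index $i_k\in I_k$ therefore satisfies
$$d(v_k,H_{i_k})^2\le\frac{\Delta_k}{\sigma(1-\alpha_1)}.\tag{3.7}$$

*Step 2: the iterates follow the minimizers.* For $n\in I_k$ we have $\Psi_n(v_k)\le V_k$ and $\Psi_n(p_{n+1})\ge V_{k-1}$. By Lemma 2.4,
$$\|p_{n+1}-v_k\|^2\le(1-h_n)\|p_n-v_k\|^2+h_n\Delta_k.$$
Put $\xi_k=\|p_{n_k+1}-v_k\|$, so that $\xi_0=0$, and put $\vartheta=\exp(-(1-\delta)\sigma/2)$. The first iterate of $I_k$ lies within $\xi_{k-1}+\sqrt{\Delta_k}$ of $v_k$. Iterating the last inequality gives
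$$\|p_n-v_k\|\le\xi_{k-1}+\sqrt{\Delta_k}\quad(n\in I_k),\qquad\xi_k\le\vartheta\xi_{k-1}+2\sqrt{\Delta_k}.\tag{3.8}$$
Write $\zeta_k^2=\xi_{k-1}^2+\Delta_k$. From (3.7), (3.8) and Lemma 2.1,
$$\|p_{i_k}-v_k\|\le\sqrt2\,\zeta_k,\qquad\rho_{i_k}\le C\zeta_k.\tag{3.9}$$

*Step 3: summation.* By (3.8) and convexity, $\xi_k^2\le\vartheta\xi_{k-1}^2+4\Delta_k/(1-\vartheta)$. Hence the nonnegative numbers $Y_k=D^2-V_k+\frac{1-\vartheta}8\xi_k^2$ satisfy
$$Y_0=D^2,\qquad Y_{k-1}-Y_k\ge\frac{(1-\vartheta)^2}8\zeta_k^2.\tag{3.10}$$
Thus $\sum_k\zeta_k^2\le CD^2$, and (i) follows from (3.9).

Under the hypothesis of (ii), (3.9) gives $d(v_k,S)\le C\zeta_k$. Since $\|v_k\|^2\le V_k\le D^2$,
$$D^2-V_k\le2D(D-\|v_k\|)\le2D\,d(v_k,S).$$
Also $\xi_k^2\le C\zeta_k^2\le CD\zeta_k$, with $C$ changing from line to line. So $Y_k\le CD\zeta_k$, and (3.10) gives $Y_{k-1}-Y_k\ge cY_k^2/D^2$ for some $c>0$. If $Y_k>0$, it follows that
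$$D^2/Y_k-D^2/Y_{k-1}\ge c/(1+c).$$
Hence $Y_k\le CD^2/(k+1)$ for all $k$. Summing (3.10) over $\lfloor M/2\rfloor<k\le M$ yields an index with $\zeta_k\le CD/M$. Now (3.9) proves (ii). $\square$

**Corollary 3.10.** *Assume (C1), (C2) and (3.1), with $\{\omega_i\}$ positive and nonincreasing. There is an admissible sequence $\{\alpha_n\}$ for which, whenever $K(N)\ge1$,*
$$\frac1{9\bar\lambda(K(N)+1)}\le\mathcal R_N\le\frac C{\sqrt{K(N)}}.$$

**Proof.** Use $L_k$ and $\pi_k$ from the proof of Lemma 3.3. The quantity $W(t,t+L)=\sum_{j<L}(L-j)\omega_{t+j}$ is nonincreasing in $t$, so $L_k$ is nondecreasing. Moreover $L_k\ge1/\pi_k\to\infty$. Set $\alpha_n=1/(2L_k)$ on $[t_{k-1},t_k)$. This sequence is admissible, and (3.6) holds with $n_k=t_k-1$, $M=K(N)$ and $\sigma=1/2$. Apply Theorems 3.7 and 3.9. $\square$

Consider the number of iterations needed to guarantee residual $\varepsilon$ under the best admissible $\{\alpha_n\}$. For the four columns of Lemma 3.3 it is, respectively, polynomial, exponential, doubly exponential and a tower in a power of $1/\varepsilon$.

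To obtain exact orders, we must also account for the delay caused by viscosity.

**Lemma 3.11.** *Assume (C1), (C2) and (3.1). Consider the affine problem with slope $\kappa$, with $\gamma$ as in (3.5), and let $\tau_k=\min\{n:e_n\le\gamma^k\}$. If $\tau_{k+1}<\infty$, then*
$$\beta_{\tau_k-1}-\beta_{\tau_{k+1}-1}\ge(1-\delta)\,\alpha_{\tau_{k+1}-1}\sum_{j=1}^{k+1}\gamma^{-j}.\tag{3.11}$$

**Proof.** Let $n=\tau_{k+1}-1$. By (3.4) and (3.5), $e_{n+1}\ge\Phi(e_n)$, where
$$\Phi(t)=t+(1-\delta)\alpha_n(1-t)-(1-\alpha_n)\sum_{i\le n}\omega_i(t-\gamma e_i)_+.$$
This function is nondecreasing, and $e_n>\gamma^{k+1}\ge e_{n+1}$. Hence $\Phi(\gamma^{k+1})\le\gamma^{k+1}$, which implies
$$(1-\delta)\alpha_n(1-\gamma^{k+1})\le\sum_{i\le n}\omega_i(\gamma^{k+1}-\gamma e_i)_+.$$
The terms with $i<\tau_k$ vanish. Each remaining term is at most $\omega_i\gamma^{k+1}(1-\gamma)$. Divide by $\gamma^{k+1}(1-\gamma)$. $\square$

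**Theorem 3.12.** *Assume (C1), (C2) and (3.1). Let $\alpha_n=(n+1)^{-r}$ and $\beta_n=(n+1)^{-s}$, where $0<s<r\le(1+s)/2$.*

*(i) We have $\mathcal R_N\asymp N^{-(r-s)/2}$.*

*(ii) For every pair of strongly monotone Lipschitz mappings, $\min_{n\le N}\|p_n-p^*\|=O(N^{-(r-s)})$. On each affine problem, $e_n\ge cn^{-(r-s)}$ for all $n$ and some $c>0$.*

**Proof.** Put $u=r-s\in(0,1/2)$.

*Upper bounds.* Take $n_k=\lceil k^{1/u}\rceil$ and $M=\lfloor N^u\rfloor$. Then $|I_k|\ge cn_k^{1-u}$. Since $\omega_i\asymp i^{-1-s}$, we get
$$\sum_{n\in I_k}\alpha_n\ge c'n_k^{1+s-2r}\ge c',\qquad\sum_{i\in I_k}\omega_i\ge c'n_k^{-r}.$$
Thus (3.6) holds with $\sigma$ independent of $N$. Theorem 3.9 and Lemma 3.4 give both upper bounds.

*Lower bound in (i).* Here (3.11) implies
$$\tau_{k+1}^r\big(\tau_k^{-s}-\tau_{k+1}^{-s}\big)\ge(1-\delta)\max\{k+1,\gamma^{-k}\}.\tag{3.12}$$
Suppose that $\tau_J\le N$. At most $\log_2N$ indices $k<J$ have $\tau_{k+1}>2\tau_k$. For each of the others, the left side of (3.12) is at most $2s\int_{\tau_k}^{\tau_{k+1}}t^{u-1}\,dt$. Therefore
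$$\frac{J^2}2\le\sum_{k<J}(k+1)\le J\log_2N+\frac{2sN^u}{(1-\delta)u}.$$
So $J<J_N:=\lceil C_1N^{u/2}\rceil$, where $C_1$ does not depend on $\kappa$ or $N$. In other words, $\tau_{J_N}>N$ for every slope. Choose $\kappa=1/(\bar\lambda(J_N+1))$. For $n\le N$ we get $1-x_n>\gamma^{J_N+1}>1/3$. Hence $\rho_n\ge\kappa/3\ge cN^{-u/2}$.

*Lower bound in (ii).* Fix $\kappa$, and put $U_k=u\ln\tau_k+k\ln\gamma$ whenever $\tau_k<\infty$. By (3.12),
$$rU_{k+1}\ge sU_k+r\ln\gamma+u\ln(1-\delta).$$
Since $s<r$, the numbers $U_k$ are bounded below, so $\gamma^k\ge c\tau_k^{-u}$. Given $n$, take the largest $k$ with $\tau_k\le n$. Then $e_n>\gamma^{k+1}\ge c\gamma n^{-u}$. $\square$

## 4. Application

### 4.1 A lower bound for convex minimization

The problem used in Theorem 3.7(ii) depends on $N$. We now give one smooth convex problem that is slow at infinitely many steps.

**Theorem 4.1.** *Assume (C1) and (C2). Fix a weight array and positive numbers $\epsilon_N\to0$. There is a convex function $g\in C^1(\mathbb R)$ with unique minimizer $1$ and the following property. For $B=g'$, $A=\nu g'$ and every $\{\alpha_n\}\subset[0,1)$, the inequality*
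$$\min_{n\le N}\min\{\rho_n,\ g(x_n)-g(1)\}\ge\frac{\epsilon_N}{K(N)+1}$$
*holds for infinitely many $N$. In particular, for all weights (3.1) there is such a $g$ with*
$$\limsup_{N\to\infty}\sqrt N\min_{n\le N}\rho_n=\infty.$$

**Proof.** Let $d_j=9^{-j}$. Choose $N_1<N_2<\cdots$ with $\epsilon_{N_j}\le d_j^2/(72\bar\lambda)$, and put $\kappa_j=1/(3\bar\lambda(K(N_j)+1))$. The $\kappa_j$ are nonincreasing. So there is a continuous nondecreasing function $\kappa(t)>0$ on $(0,\infty)$ that equals $\kappa_j$ on $[d_j/6,d_j]$ for every $j$. Define
$$G(z)=(z-1)\,\kappa(|z-1|),\qquad G(1)=0,\qquad g(z)=\int_1^zG(t)\,dt.$$
Lemma 3.6 applies to $G$.

Fix $j$. Put $\gamma=1/(1+\bar\lambda\kappa_j)$ and $\tilde e_n=\min\{e_n,d_j\}$. If $1-x_i\le d_j$, then
$$e_i=(1-x_i)\big(1+\lambda_i\kappa(1-x_i)\big)\le(1-x_i)/\gamma.$$
Thus $1-x_i\ge\gamma\tilde e_i$ in every case. By (3.4), the sequence $\{\tilde e_n\}$ satisfies (2.2). Lemma 2.3 gives, for $n\le N_j$,
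$$1-x_n\ge\gamma^{3K(N_j)+3}d_j\ge d_j/3.$$
Consequently
$$\rho_n\ge\frac{\kappa_jd_j}3,\qquad g(x_n)-g(1)\ge\kappa_j\int_{d_j/6}^{d_j/3}t\,dt=\frac{\kappa_jd_j^2}{24}.$$
Both bounds are at least $\epsilon_{N_j}/(K(N_j)+1)$.

For the last assertion, take $\epsilon_N^2=(K(N)+1)/\sqrt N$. This tends to zero by Lemma 3.3, and $\epsilon_N/(K(N)+1)=1/(\epsilon_N\sqrt N)$. $\square$

## 5. Numerical example

**Example 5.1.** We take the parameters of [12, Example 5.1]:
$$\lambda_n=\mu_n=1,\quad\theta_n=0,\quad\alpha_n=\frac1{1000(n+10)},\quad\beta_n=\frac1n\ \ (n\ge1),\quad f(p)=\frac p{1000}.$$
We apply them to $Az=Bz=z-1$ on $\mathbb R$, starting at $p_1=0$. Here $1-x_i=e_i/2$, so the Eckstein–Svaiter method halves the error at every step. We show that (1.3) instead satisfies
$$e_n=\exp\Big(-(1+o(1))\sqrt{2\ln2\,\ln n}\Big).\tag{5.1}$$
In particular, the error decays more slowly than every power of $n$.

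*Upper bound.* Fix $\vartheta\in(1/2,1)$. Choose $C\ge2$ with $\exp(-C/4)+4/C\le\vartheta-1/2$. Suppose that $e_n\le\vartheta^k$ for all $n\ge m$; this is true for $k=0$ and $m=2$. The separators with $m\le i\le2m$ have total weight at least $1/(2m)$. So for $n\ge2m$, (3.4) gives
$$e_{n+1}\le e_n+\alpha_n-\frac1{4m}\Big(e_n-\frac{\vartheta^k}2\Big).$$
Let $m'=\lceil C\vartheta^{-k}\rceil m$. Iterating from $m'$, we obtain for $n\ge2m'$
$$e_n-\frac{\vartheta^k}2\le\Big(1-\frac1{4m}\Big)^{m'}\vartheta^k+\frac{4m}{m'}\le\Big(\vartheta-\frac12\Big)\vartheta^k.$$
Thus $e_n\le\vartheta^{k+1}$ for $n\ge2m'$. By induction, $e_n\le\vartheta^k$ as soon as $\ln n\ge\frac12k^2\ln(1/\vartheta)+O(k)$. Letting $\vartheta\downarrow1/2$ gives the upper bound in (5.1).

*Lower bound.* Let $m_k=\tau_k-1$ be the number of updates needed to reach error $2^{-k}$. By (3.11), the $m_k$ are strictly increasing, so $m_k\ge k$. For $k\ge9$, (3.11) gives
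$$\frac1{m_k}\ge\frac{0.999\,(2^{k+2}-2)}{1000(m_{k+1}+10)}\ge\frac{2^{k-9}}{m_{k+1}}.$$
Hence
$$m_k\ge9\cdot2^{(k-9)(k-10)/2}\qquad(k\ge9).\tag{5.2}$$
Since $e_n>2^{-k}$ for $n\le m_k$, this gives the lower bound in (5.1).

**Table 1.** Number of updates needed to reach a given error. The last column is the proved bound (5.2).

| Error | Eckstein–Svaiter | Scheme (1.3) |
|---|---|---|
| $2^{-15}$ | $15$ | $>2.9\times10^{5}$ |
| $2^{-20}$ | $20$ | $>3.2\times10^{17}$ |
| $2^{-25}$ | $25$ | $>1.1\times10^{37}$ |
| $2^{-30}$ | $30$ | $>1.4\times10^{64}$ |

## 6. Conclusion

Giving each separator a permanent weight leaves scheme (1.3) only $o(\sqrt N)$ epochs in $N$ iterations. Without viscosity, this count determines the logarithm of the error, up to constants, on every strongly monotone Lipschitz problem. Under (C1) and (C2), no viscosity sequence restores linear convergence or the residual rate $O(N^{-1/2})$, and the power laws of Theorem 3.12 have exact worst-case orders.

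Two questions remain. The first is the exact exponent of $K(N)$ in Corollary 3.10 when $\{\alpha_n\}$ is optimized; we have shown only that it lies between $-1$ and $-1/2$. The second is whether the lower bounds with viscosity persist for general contractions and for step parameters that violate (C2).
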